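\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Diag}{Diag}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\xb}{\overline{x}}

\begin{document}

\title{A short convergence proof for the semi-smooth Newton method\\
for general projection equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Armijo, Bello-Cruz and Haeser proved two theorems on the global
Q-linear convergence of the semi-smooth Newton method for
$P_{\K}(x)+Tx=b$, where $\K$ is an arbitrary closed convex cone. We obtain
both, with the same hypotheses and constants, from one short argument. It
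replaces the projection by the reflection $2P_{\K}-\Id$, after which the Newton
error is estimated by the triangle inequality, as for absolute value equations.
The proof needs neither a mean value theorem nor any information on the symmetry
or the eigenvalues of generalized Jacobians. It also covers operators $T$ to
which neither theorem gives convergence. We close with the consequences for
quadratic conic programming.

\medskip
\noindent\textbf{Keywords:} Absolute value equation, conic programming,
projection equation, semi-smooth Newton method.
\end{abstract}

\section{Introduction}

Let $\X\neq\{0\}$ be a finite dimensional real inner product space, and let
$P_{\K}$ be the projection onto a nonempty closed convex cone $\K\subseteq\X$.
Given a linear operator $T\colon\X\to\X$ and $b\in\X$, consider the equation
\begin{equation}\label{eq:proj}
P_{\K}(x)+Tx=b.
\end{equation}
From a point $x^0\in\X$, the \emph{semi-smooth Newton method} for
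\eqref{eq:proj} computes
\begin{equation}\label{eq:newton}
(V_k+T)x^{k+1}=b,\qquad V_k\in\partial_C P_{\K}(x^k),\qquad k\in\N,
\end{equation}
where $\partial_C$ denotes Clarke's generalized Jacobian and the choice of $V_k$
is arbitrary. The method was analyzed for the nonnegative orthant in \cite{BBFN}
and for the second order cone in \cite{BFNP}. The main results of Armijo,
Bello-Cruz and Haeser \cite[Theorems 3.2 and 3.3]{ABH} cover every cone $\K$.
They give global Q-linear convergence when $\|T^{-1}\|<1/2$, and also when $T$
is positive definite and $\|T^{-1}\|<1$. Our purpose is to give a simpler proof
of these two theorems.

The proof in \cite{ABH} follows the plan of \cite{BFNP}. It uses a result of
Fitzpatrick and Phelps \cite{FP} to show that the generalized Jacobians of
$P_{\K}$ are self-adjoint with eigenvalues in $[0,1]$. Clarke's mean value
theorem and Weyl's inequality then bound the linearization error. From there the
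two theorems are treated separately, each with its own fixed point map and its
own bound on $(V_k+T)^{-1}$. The first uses Banach's lemma, and the second uses
Moreau's decomposition and Weyl's inequality again. The recent paper
\cite[Theorem 2.4 and Lemma 2.5]{ABH26} quotes the same auxiliary results, and
we know of no other proof for general cones.

We work instead with
\[
R:=2P_{\K}-\Id,\qquad A:=2T+\Id,\qquad W_k:=2V_k-\Id.
\]
Multiplied by $2$, equations \eqref{eq:proj} and \eqref{eq:newton} read
\begin{equation}\label{eq:reflected}
Ax+R(x)=2b,\qquad\qquad (A+W_k)x^{k+1}=2b.
\end{equation}
This substitution has two effects. First, estimating the linearization error of
$P_{\K}$ by nonexpansiveness and the triangle inequality loses a factor of $2$,
and the spectral argument of \cite{ABH,BFNP} serves to avoid that loss. Since
$R$ is still nonexpansive and its linearization error is twice that of $P_{\K}$,
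the same estimate applied to $R$ gives the right constant. Second, the
hypotheses of the two theorems become instances of a single lower bound on $A$.
None of the five auxiliary results named above is then needed.

The ingredients are known. Nonexpansiveness of $R$ is classical; see
\cite[Chapter 4]{BC}. The derivation of $V_kx^k=P_{\K}(x^k)$ from homogeneity is
that of \cite[Theorem 2.1]{ABH}. For the orthant, $R(x)=|x|$ and
\eqref{eq:reflected} is an absolute value equation, a reformulation used for
instance in \cite{BFN}. Our error estimate is the one developed for such
equations by Mangasarian \cite{M}, in the sharper form of Bello Cruz, Ferreira
and Prudente \cite[Lemma 3 and Theorem 2]{BFP}; see \cite{HHZ} for absolute
value equations over second order cones. What we add is the observation that
this estimate, applied to $R$ and $2T+\Id$, works for every cone and yields both
theorems of \cite{ABH} with their exact constants.

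After fixing notation, we prove one lemma on $R$ in
Section~\ref{sec:reflection} and the convergence theorems in
Section~\ref{sec:newton}. Section~\ref{sec:qp}, on which these proofs do not
depend, treats quadratic conic programming.

\subsection{Notation and preliminaries}

We write $\N=\{0,1,2,\dots\}$ and use $\|\cdot\|$ for the norm of $\X$ and for
the induced operator norm. As in \cite{ABH}, a \emph{positive definite} operator
is by definition self-adjoint. The smallest eigenvalue of such an operator $T$
is $1/\|T^{-1}\|$.

The nearest point $P_{\K}(x)$ to $x$ in $\K$ satisfies the usual optimality
condition
\begin{equation}\label{eq:vi}
\langle x-P_{\K}(x),\,z-P_{\K}(x)\rangle\le0,\qquad z\in\K.
\end{equation}
For $s>0$ we have $s\K=\K$, and hence $P_{\K}(sx)=sP_{\K}(x)$. If $D$ is the set
of points at which $P_{\K}$ is differentiable, then
\[
\partial_C P_{\K}(x):=\conv\Bigl\{\lim_{j\to\infty}P_{\K}'(y_j)\;\Big|\;
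y_j\in D,\ y_j\to x\Bigr\}.
\]
As for any Lipschitz map, this set is nonempty by Rademacher's theorem
\cite[Section 2.6]{C}. Beyond these basic facts, we use only the following
result.

\begin{theorem}[Contraction mapping principle {\cite[8.2.2]{O}}]\label{thm:fix}
A map $\Phi\colon\X\to\X$ with a Lipschitz constant smaller than $1$ has exactly
one fixed point.
\end{theorem}

\section{On the reflection mapping of a closed convex cone}
\label{sec:reflection}

The next lemma says that $R$ and $W_k$ behave like the absolute value and the
sign.

\begin{lemma}\label{lem:reflection}
The map $R$ is nonexpansive. Moreover, if $x\in\X$, $V\in\partial_C P_{\K}(x)$
and $W:=2V-\Id$, then
\[
\|W\|\le1\qquad\text{and}\qquad Wx=R(x).
\]
\end{lemma}

\begin{proof}
For $x,y\in\X$, put $d=x-y$ and $p=P_{\K}(x)-P_{\K}(y)$. Adding \eqref{eq:vi} at
$x$ with $z=P_{\K}(y)$ to \eqref{eq:vi} at $y$ with $z=P_{\K}(x)$ gives
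$\langle d-p,p\rangle\ge0$. Hence
\[
\|R(x)-R(y)\|^2=\|2p-d\|^2=\|d\|^2-4\langle d-p,p\rangle\le\|x-y\|^2.
\]
At any $y\in D$, the derivative $R'(y)=2P_{\K}'(y)-\Id$ therefore satisfies
$\|R'(y)\|\le1$, and differentiating $R(sy)=sR(y)$ at $s=1$ gives $R'(y)y=R(y)$.
As $R$ is continuous, every limit $W$ of operators $R'(y_j)$ with $y_j\in D$ and
$y_j\to x$ satisfies $\|W\|\le1$ and $Wx=R(x)$. Both relations are preserved by
convex combinations.
\end{proof}

\section{Convergence of the semi-smooth Newton method}\label{sec:newton}

One condition on $2T+\Id$ gives unique solvability, well-defined iterates and
the error bound.

\begin{theorem}[A common sufficient condition]\label{thm:main}
Suppose that, for some $\rho>0$,
\begin{equation}\label{eq:cond}
\|(2T+\Id)h\|\ge\Bigl(1+\frac2\rho\Bigr)\|h\|\qquad\text{for all }h\in\X.
\end{equation}
Then \eqref{eq:proj} has exactly one solution $\xb$ for each $b\in\X$. For every
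$x^0\in\X$ and every choice of the $V_k$, iteration \eqref{eq:newton} is well
defined and
\begin{equation}\label{eq:rate}
\|x^{k+1}-\xb\|\le\rho\,\|x^k-\xb\|,\qquad k\in\N.
\end{equation}
In particular, $x^k\to\xb$ Q-linearly if $\rho<1$.
\end{theorem}

\begin{proof}
By \eqref{eq:cond}, $A$ is invertible and $\|A^{-1}\|<1$. Since $R$ is
nonexpansive, $x\mapsto A^{-1}(2b-R(x))$ is a contraction. By
\eqref{eq:reflected} its fixed points are the solutions of \eqref{eq:proj}, so
Theorem~\ref{thm:fix} gives exactly one solution $\xb$.

From \eqref{eq:cond} and $\|W_k\|\le1$ we get $\|(A+W_k)h\|\ge(2/\rho)\|h\|$ for
all $h$. Thus $A+W_k$ is invertible and $x^{k+1}$ is well defined. By
\eqref{eq:reflected} and $W_kx^k=R(x^k)$,
\[
(A+W_k)(x^{k+1}-\xb)=R(\xb)-W_k\xb=\bigl(R(\xb)-R(x^k)\bigr)+W_k(x^k-\xb).
\]
The left side has norm at least $(2/\rho)\|x^{k+1}-\xb\|$. By
Lemma~\ref{lem:reflection}, the right side has norm at most $2\|x^k-\xb\|$. This
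is \eqref{eq:rate}.
\end{proof}

The two theorems of \cite{ABH}, which carry the same numbers there, follow by
checking \eqref{eq:cond}.

\begin{theorem}[Global Q-linear convergence, general case]\label{thm:general}
Let $T$ be invertible with $t:=\|T^{-1}\|<1$, and let $b\in\X$. Then
\eqref{eq:proj} has exactly one solution $\xb$, and \eqref{eq:newton} is well
defined from every $x^0\in\X$. If $t<1/2$, then $x^k\to\xb$ Q-linearly, with
\[
\|x^{k+1}-\xb\|\le\frac{t}{1-t}\,\|x^k-\xb\|,\qquad k\in\N.
\]
\end{theorem}

\begin{proof}
We have $\|Ah\|\ge2\|Th\|-\|h\|\ge(2/t-1)\|h\|$. This is \eqref{eq:cond} with
$\rho=t/(1-t)$, and $\rho<1$ when $t<1/2$.
\end{proof}

\begin{theorem}[Global Q-linear convergence, positive definite case]
\label{thm:posdef}
Let $T$ be positive definite, $t:=\|T^{-1}\|$ and $b\in\X$. Then \eqref{eq:proj}
has exactly one solution $\xb$, and \eqref{eq:newton} is well defined from every
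$x^0\in\X$. If $t<1$, then $x^k\to\xb$ Q-linearly, with
\[
\|x^{k+1}-\xb\|\le t\,\|x^k-\xb\|,\qquad k\in\N.
\]
\end{theorem}

\begin{proof}
We have $\|Ah\|\,\|h\|\ge\langle Ah,h\rangle=\|h\|^2+2\langle Th,h\rangle
\ge(1+2/t)\|h\|^2$. This is \eqref{eq:cond} with $\rho=t$, whatever the size of
$t$.
\end{proof}

Theorem~\ref{thm:main} covers more than these two cases. For example,
$T=\Diag(3/2,-3)$ on $\R^2$ is indefinite and has $\|T^{-1}\|=2/3$, so neither
Theorem~\ref{thm:general} nor Theorem~\ref{thm:posdef} gives convergence. But
$2T+\Id=\Diag(4,-5)$ satisfies \eqref{eq:cond} with $\rho=2/3$.

The factors in the three error bounds cannot be lowered. Take $\X=\R$,
$\K=\R_+$, $\rho,\varepsilon>0$ and $b=1+1/\rho$. For $T=1/\rho$ and
$x^0=-\varepsilon$, we have $t=\rho$, $\xb=1$ and $x^1=1+\rho$. For
$T=-1-1/\rho$ and $x^0=\varepsilon$, we have $t/(1-t)=\rho$, $\xb=-1$ and
$x^1=-1-\rho$. In both cases $|x^1-\xb|/|x^0-\xb|=\rho/(1+\varepsilon)$, which
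tends to $\rho$ as $\varepsilon\to0$.

\section{Consequences for quadratic conic programming}\label{sec:qp}

In \cite[Section 4]{ABH}, KKT points for the minimization of
$\frac12\langle x,Qx\rangle+\langle q,x\rangle$ over $\K$ are obtained by
projecting onto $\K$ the solutions of
\begin{equation}\label{eq:qp}
(Q-\Id)P_{\K}(x)+x=-q.
\end{equation}
When $Q-\Id$ is invertible, this is \eqref{eq:proj} with $T=(Q-\Id)^{-1}$ and
$b=-Tq$, and we apply \eqref{eq:newton} to these data.

\begin{corollary}\label{cor:qp}
Let $q\in\X$, and let $Q\colon\X\to\X$ be linear with $Q-\Id$ invertible. In
each of the following cases, \eqref{eq:qp} has exactly one solution $\xb$, and
the Newton iterates are well defined and satisfy \eqref{eq:rate}:
\begin{itemize}
\item[\textup{(i)}] $\|Q-\Id\|<1$ and $\rho=\|Q-\Id\|/(1-\|Q-\Id\|)$;
\item[\textup{(ii)}] $Q$ is positive definite and
$\rho=\max\{\|Q\|,\|Q^{-1}\|\}-1$.
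\end{itemize}
The iterates thus converge Q-linearly if $\|Q-\Id\|<1/2$, or if $Q$ is
self-adjoint with all eigenvalues in $(1/2,2)$.
\end{corollary}

\begin{proof}
In case (i), condition \eqref{eq:cond} was checked in the proof of
Theorem~\ref{thm:general}. In case (ii), $2T+\Id$ is self-adjoint with
eigenvalues $(\lambda+1)/(\lambda-1)$, where $\lambda$ runs over the eigenvalues
of $Q$. Each $\lambda$ is positive and different from $1$, so $\rho>0$ and
\[
\Bigl|\frac{\lambda+1}{\lambda-1}\Bigr|
=1+\frac{2}{\max\{\lambda,1/\lambda\}-1}\ge1+\frac2\rho .
\]
Hence \eqref{eq:cond} holds again, and Theorem~\ref{thm:main} applies.
\end{proof}

Case (i) gives \cite[Theorem 4.2]{ABH}. If $Q-\Id$ is positive definite, case
(ii) gives $\rho=\|Q-\Id\|$, as obtained for the second order cone in
\cite[Theorem 5]{BFNP}. Theorem 4.3 in the January 2024 version of \cite{ABH}
states this factor for every positive definite $Q$ with $Q-\Id$ invertible and
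$\|Q-\Id\|<1$. In that generality the bound fails. For $\K=\R_+$, $Q=1/4$, $q=1$
and $x^0=1$, one finds $\xb=-1$ and $x^1=-4$, so the error grows from $2$ to
$3$. Case (ii) supplies a valid factor.

\section{Concluding remarks}

Both convergence theorems for \eqref{eq:proj} express the same fact: the method
converges globally and Q-linearly once the smallest singular value of $2T+\Id$
exceeds $3$. The proof of Theorem~\ref{thm:main} uses the operators $V_k$ only
through $\|2V_k-\Id\|\le1$ and $V_kx^k=P_{\K}(x^k)$. Its conclusions therefore
hold for any linear operators with these two properties, whether or not they are
generalized Jacobians.

\end{document}
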